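# CROSS-SECTIONAL IDENTIFIABILITY: LEARNING NONLINEAR FUNCTIONAL DAGS WITHOUT OBSERVING CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery from multivariate functional data assumes that each subject is followed over time. Under Causal Partial Separability (CPS), the observed curves are projected onto a shared basis, and the functional directed acyclic graph (DAG) is the union of the DAGs of the resulting independent blocks. We ask whether curves are needed at all. If every subject is measured only once, no score can be computed, and each observation is a sum of possibly infinitely many different additive noise models with unknown weights. We prove that the functional DAG is nevertheless identifiable. We assume an analytic basis, sub-Gaussian scores, and continuous mechanisms of sublinear growth. Then two unpaired cross-sections, taken at almost any two times, determine the DAG and every mechanism up to scale. One measurement per subject at a random time also determines the basis functions that carry edges, and we characterize exactly what remains undetermined. The proof follows the complex zeros of the moment generating function, which move differently with time for each block. We give a consistent minimum distance estimator and show that cross-sections can require exponentially more subjects than curves.

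## 1 INTRODUCTION

In a functional DAG, each node is a random curve and each edge is an operator between curves. Anonymous (2026) introduced Causal Partial Separability (CPS) to make nonlinear models of this kind tractable. The curves share an orthonormal basis, and their scores on each basis function form an independent block governed by a nonlinear Additive Noise Model (ANM). The accompanying method, cps-fDAG, estimates the basis from the covariance operator, computes the scores, and runs regressions within each block.

All of these steps need repeated measurements of the same subject. In many studies, however, measurement destroys the subject, as in single-cell sequencing. The data are then *cross-sections*: samples of the vector $\mathbf X(t)$ at one or more times, with different subjects at different times. Such data contain no pair of measurements from which to estimate an autocovariance. Nor can one apply a scalar method at a fixed time, because a sum of nonlinear ANMs is in general neither an ANM nor Markov with respect to their graph (Fan et al., 2024).

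We show that CPS compensates for the missing curves. The moment generating function of $\mathbf X(t)$ is a product over blocks. Each block with an edge contributes complex zeros, and at time $t$ these zeros are dilated by the reciprocal of that block's basis function. Comparing times therefore separates the blocks. This leaves two ambiguities: zeros cannot detect Gaussian factors, and a competing model might write one true block as a sum of several. We prove that neither ambiguity can change an edge. Our contributions are the following.

- We prove that two unpaired cross-sections identify the functional DAG. The basis and the number of blocks are unknown, the number of blocks may be infinite, and neither an eigengap nor differentiability of the mechanisms is required.
- We give a necessary and sufficient condition for two CPS systems to be indistinguishable when each subject is measured once at a random time. In particular, this design identifies the causal operators.
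- We establish consistency of a minimum distance estimator. Examples show the role of the assumptions and the statistical cost of giving up curves.

## 2 RELATED WORK

**Functional causal discovery.** Identifiability is known for functional structural equation models (Lee & Li, 2022), for linear non-Gaussian models (Zhou et al., 2023; Yang et al., 2024), and under an ordering of conditional covariance norms (Li & Tan, 2026). Roy et al. (2023) allow cycles and discrete sampling, with a sampling matrix of full column rank. CPS combines the partial separability of Zapata et al. (2022) with scalar ANM identifiability (Hoyer et al., 2008; Peters et al., 2014). All of these results use the joint law of one subject at several times.

**Causal discovery from snapshots and aggregates.** Guan et al. (2026) generically identify a stochastic differential equation with linear drift, and hence its graph, from its continuously observed marginals. Gong et al. (2017) treat temporal aggregation of linear models, and Fan et al. (2024) show how aggregation distorts nonlinear ones. Our ordering argument removes sinks one at a time, as in Rolland et al. (2022), but detects them by a different criterion. The device of splitting off the noise of sinks appears in the linear measurement error model of Zhang et al. (2017).

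**Sparsely observed functional data.** Functional principal components can be estimated from a few measurements per subject, provided that pairs of measurements are available (Yao et al., 2005; Hall et al., 2006). Descary & Panaretos (2019) use analyticity to complete a covariance. A single measurement of a basis expansion is a random coefficient regression (Beran & Hall, 1992), although in our setting the regressors are unknown. Identification of independent summands up to Gaussian factors, and the use of zeros of characteristic functions, are classical themes (Kagan et al., 1973; Linnik & Ostrovskii, 1977). Independent component analysis uses the joint law of several linear forms (Eriksson & Koivunen, 2004), whereas the forms belonging to different times are never observed jointly here.

To our knowledge, no earlier result identifies a nonlinear functional DAG from one measurement per subject.

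## 3 CROSS-SECTIONAL IDENTIFIABILITY

Let $\mathcal T$ be a compact interval and $\mathcal V=\{1,\dots,p\}$. We state the spectral structure separately from the causal structure, because part of the argument needs only the former.

**Definition 1.** *A block process is a process*

$$\mathbf X(t)=\sum_{\ell}\boldsymbol\theta_\ell\,\phi_\ell(t),\qquad t\in\mathcal T, \tag{1}$$

*with finitely or countably many terms, where the $\phi_\ell$ are orthonormal in $L^2(\mathcal T)$ and the blocks $\boldsymbol\theta_\ell=(\theta_{1\ell},\dots,\theta_{p\ell})^\top$ are independent. Its cross-section at $t$ is the law of $\mathbf X(t)$. A block is active if it is not a (possibly degenerate) Gaussian vector. A time $t$ is regular if $\phi_\ell(t)\ne0$ for every active $\ell$.*

**Assumption 1.** *Each $\phi_\ell$ is real analytic. The sum $\sum_\ell\mathbb E|\boldsymbol\theta_\ell|^2$ is finite, and so is $\sum_\ell\phi_\ell(t)^2\,\mathbb E|\boldsymbol\theta_\ell|^2$ for every $t$. For some $\varsigma>0$ and all $j,\ell$,*

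$$\mathbb E\,e^{u\theta_{j\ell}}\le\exp\{u^2\varsigma^2\operatorname{Var}(\theta_{j\ell})/2\},\qquad u\in\mathbb R. \tag{2}$$

Equation 2 is the sub-Gaussian condition of Anonymous (2026). It implies that the scores are centered. By analyticity, all but countably many times are regular.

**Definition 2.** *A CPS system is a block process in which*

$$\theta_{j\ell}=\sum_{k\in\mathrm{PA}_{\mathcal G_\ell}(j)}f_{jk\ell}(\theta_{k\ell})+\epsilon_{j\ell},\qquad \epsilon_{j\ell}\sim\mathcal N(0,\sigma_{j\ell}^2),\quad\sigma_{j\ell}>0, \tag{3}$$

*where the noises are independent and the DAGs $\mathcal G_\ell=(\mathcal V,\mathcal E_\ell)$ have a common topological ordering. Its functional DAG is $\mathcal G_0=(\mathcal V,\bigcup_{\ell\ge1}\mathcal E_\ell)$.*

**Assumption 2.** *Each mechanism in Equation 3 is continuous and nonconstant, and $f_{jk\ell}(x)=o(|x|)$ as $|x|\to\infty$.*

Outside Section 5, all block processes satisfy Assumption 1 and all CPS systems satisfy both assumptions. Objects belonging to a second system carry a tilde. We will see that a CPS block is active exactly when it has an edge.

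**Remark 1.** Assumption 2 requires no uniformity in $\ell$. It covers every nonconstant function in the reproducing kernel Hilbert space of a bounded continuous kernel, all three families of mechanisms in the experiments of Anonymous (2026), and unbounded functions such as $\log(1+x^2)$. Different blocks may have identical mechanisms and variances.

**Theorem 1.** *Let $\mathbf X$ be a CPS system and $t$ a regular time. There is a countable set $\mathcal N_t\subset\mathcal T$ such that the following holds for every $s\notin\mathcal N_t$. If a CPS system $\tilde{\mathbf X}$, for which $s$ and $t$ are regular, has the same cross-sections as $\mathbf X$ at $s$ and at $t$, then*

$$\tilde{\mathcal G}_0=\mathcal G_0 .$$

*Moreover, there is a map $\pi$ from the active blocks of $\tilde{\mathbf X}$ onto those of $\mathbf X$ such that $\mathcal E_\ell$ is the disjoint union of the sets $\tilde{\mathcal E}_m$ with $\pi(m)=\ell$. For such $m$ and every $(k,j)\in\tilde{\mathcal E}_m$,*

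$$\tilde f_{jkm}(x)=c_m f_{jk\ell}(x/c_m)+\text{constant},\qquad c_m=\phi_\ell(s)/\tilde\phi_m(s). \tag{4}$$

The exceptional set does not depend on the competitor $\tilde{\mathbf X}$, and no mechanisms are excluded as nongeneric. Some condition on the competitor's basis is unavoidable, since a block that vanishes at both times can carry edges without affecting the data.

Next suppose that each subject is measured at a random time, which has a density and is independent of the process. The data then determine the cross-sections on an uncountable set of times. Call a node without children a *sink*, and put

$$\nu_k(t)=\sum_{\ell:\ k\text{ is a sink of }\mathcal G_\ell}\sigma_{k\ell}^2\,\phi_\ell(t)^2 .$$

**Theorem 2.** *Let $\mathcal U\subseteq\mathcal T$ be uncountable. Two CPS systems have the same cross-sections on $\mathcal U$ if and only if, after relabeling blocks and replacing some pairs $(\phi_\ell,\boldsymbol\theta_\ell)$ by $(-\phi_\ell,-\boldsymbol\theta_\ell)$:*

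*(i) their active blocks have the same basis functions;*

*(ii) in each active block, they have the same DAG, the same mechanisms up to additive constants, and the same noise variance at every node that is not a sink;*

*(iii) $\nu_k=\tilde\nu_k$ on $\mathcal U$ for every $k$.*

Thus each causal operator $\mathcal F_{jk}(x)=\sum_\ell f_{jk\ell}(\langle x,\phi_\ell\rangle)\phi_\ell$ is identified up to a term that does not depend on $x$. All that cross-sections can miss is the temporal covariance of the noise that enters at sinks and so affects no other node.

## 4 CROSS-SECTIONS FOR FUNCTIONAL DAG LEARNING

Theorems 1 and 2 follow from three results, which take the place of the three stages of cps-fDAG. For a random vector $V$, write $M_V(u)=\mathbb E\exp(\sum_ju_jV_j)$ for $u\in\mathbb C^p$. We write

$$V\simeq\tilde V\quad\text{if}\quad M_V=e^{q}M_{\tilde V}\ \text{ for a real quadratic form }q\text{ of any signature.}$$

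### 4.1 SHARED SPECTRAL BASIS

Independence of the blocks gives

$$M_{\mathbf X(t)}(u)=\prod_\ell M_{\boldsymbol\theta_\ell}\big(\phi_\ell(t)u\big). \tag{5}$$

A zero $z$ of $M_{\boldsymbol\theta_\ell}$ therefore appears at $z/\phi_\ell(t)$ in the cross-section at $t$. The next theorem uses this motion and makes no causal assumption.

**Theorem 3.** *Let $\mathbf X$ and $\tilde{\mathbf X}$ be block processes.*

*(a) Let $t$ be regular for $\mathbf X$. There is a countable set $\mathcal N_t$, which depends only on $\mathbf X$ and $t$ and contains all nonregular times of $\mathbf X$, with the following property. Suppose that $s\notin\mathcal N_t$, that $s,t$ are regular for $\tilde{\mathbf X}$, and that $\mathbf X(s)\simeq\tilde{\mathbf X}(s)$ and $\mathbf X(t)\simeq\tilde{\mathbf X}(t)$. Then there is a map $\pi$ from the active blocks of $\tilde{\mathbf X}$ onto those of $\mathbf X$ such that, for every active $\ell$,*

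$$\phi_\ell(s)\boldsymbol\theta_\ell\ \simeq\sum_{m:\,\pi(m)=\ell}\tilde\phi_m(s)\tilde{\boldsymbol\theta}_m. \tag{6}$$

*(b) Suppose that $\mathbf X(t)\simeq\tilde{\mathbf X}(t)$ for uncountably many $t$. Then, after relabeling and sign changes, the two processes have the same active indices, and $\phi_\ell=\tilde\phi_\ell$ and $\boldsymbol\theta_\ell\simeq\tilde{\boldsymbol\theta}_\ell$ for each of them.*

The proof is in Appendix A.2.

**Remark 2.** Part (b) sometimes identifies the entire law of the curves. Suppose that $\phi_\ell(t)=\sqrt2\sin(\pi\ell t)$ on $[0,1]$, that every block $\ell\ge1$ is active, and that all cross-sections agree. Since this basis is complete, $\tilde{\mathbf X}$ has no further blocks. The summable block covariances satisfy $\sum_\ell(\Sigma_\ell-\tilde\Sigma_\ell)(1-\cos2\pi\ell t)=0$, so they coincide, and hence so do the laws of the blocks. In this case, identifiability results for whole curves carry over without Assumption 2.

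### 4.2 COMMON CAUSAL ORDERING

Multiplying a CPS block by $c\neq0$ gives another such block, with the same DAG and with mechanisms $cf(x/c)$. Cross-sections, and both sides of Equation 6, are therefore instances of the following notion.

**Definition 3.** *A block sum is a finite or countable sum $S=\sum_\ell\vartheta_\ell$ of independent centered vectors that satisfy Equation 3 and Assumption 2 with a common ordering, and for which*

$$M_{\vartheta_\ell}(u)\le e^{\kappa_\ell|u|^2}\quad(u\in\mathbb R^p),\qquad\sum_\ell\kappa_\ell<\infty.$$

*Its graph is the union of the block DAGs. The reduced block $Y_\ell$ is obtained from $\vartheta_\ell$ by subtracting $\epsilon_{k\ell}$ from each coordinate $k$ that is a sink of $\mathcal G_\ell$. The reduced sum is $Y=\sum_\ell Y_\ell$.*

Let $e_k$ be the $k$th coordinate vector. We compare the growth of $M_S$ along this axis with its decay near the corresponding imaginary axis:

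$$\mathcal D_k(S)=\lim_{R\to\infty}\frac{\log M_S(Re_k)}{R^2}+\lim_{\delta\downarrow0}\ \liminf_{R\to\infty}\ \sup_{|u-\mathrm ie_k|\le\delta}\frac{\log|M_S(Ru)|}{R^2}. \tag{7}$$

A Gaussian factor contributes opposite amounts to the two terms.

**Theorem 4.** *For every block sum $S$,*

$$\mathcal D_k(S)=\frac12\sum_{\ell:\ k\text{ has a child in }\mathcal G_\ell}\sigma_{k\ell}^2. \tag{8}$$

*If $S\simeq\tilde S$ are block sums, then $\mathcal D_k(S)=\mathcal D_k(\tilde S)$ for all $k$, their reduced sums have the same law, and their graphs have the same sinks and the same topological orderings.*

The proof is in Appendix A.3. In particular, a single regular cross-section determines the topological orderings of $\mathcal G_0$. A Gaussian block is $\simeq$ to an edgeless block, so the theorem also shows that a block with an edge is active. An edgeless block is clearly Gaussian.

### 4.3 EDGE RECOVERY

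The right side of Equation 6 may contain several blocks, and such decompositions do exist. For example, the reduced block of a collider $1\to3\leftarrow2$ is the sum of two independent reduced blocks with one edge each. The next theorem shows that a decomposition can only distribute the existing edges.

**Theorem 5.** *Let $S$ be a block sum consisting of a single block, with edge set $\mathcal E$ and mechanisms $f_{jk}$. If $\tilde S\simeq S$ is a block sum, then $\mathcal E$ is the disjoint union of the sets $\tilde{\mathcal E}_m$, and $\tilde f_{jkm}-f_{jk}$ is constant for every $(k,j)\in\tilde{\mathcal E}_m$.*

Appendix A.4 proves Theorem 5, and Appendix A.5 deduces Theorems 1 and 2. Since Theorems 3–5 use only the relation $\simeq$, Theorem 1 and conclusions (i)–(ii) of Theorem 2 also hold when each observation has an independent centered Gaussian measurement error. Its covariance may be unknown and may depend on time.

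To estimate the DAG, fix $s,t$ as in Theorem 1 and a family $\mathcal K$ of CPS systems that contains $\mathbf X$.

**Assumption 3.** *The members of $\mathcal K$ share an index set, the constant $\varsigma$, and constants $\rho>0$, $\beta\in(0,1)$, $L^\star$, $C_\ell$ and $\lambda_\ell$, with $\sum_\ell\lambda_\ell<\infty$, such that:*

*(i) $|\phi_\ell(s)|,|\phi_\ell(t)|,\sigma_{j\ell}\in[C_\ell^{-1},C_\ell]$ and $\{\phi_\ell(s)^2+\phi_\ell(t)^2\}\,\mathbb E|\boldsymbol\theta_\ell|^2\le\lambda_\ell$;*

*(ii) each $f_{jk\ell}$ is $C_\ell$-Lipschitz and satisfies $|f_{jk\ell}(x)|\le C_\ell(1+|x|)^\beta$;*

*(iii) each edge of the functional DAG has a mechanism with $\ell\le L^\star$ whose oscillation on $[-1/\rho,1/\rho]$ is at least $\rho$.*

Let $\hat P_s,\hat P_t$ be the empirical laws of $n$ independent subjects at each time, and let $P_r,\tilde P_r$ denote cross-sections. Let MMD be the maximum mean discrepancy for the kernel $e^{-|x-y|^2/2}$. It is a metric on laws and is continuous under weak convergence (Gretton et al., 2012). Define

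$$\hat{\mathcal G}\in\arg\min_{\mathcal G}\ \inf_{\tilde{\mathbf X}\in\mathcal K:\ \tilde{\mathcal G}_0=\mathcal G}\ \max_{r\in\{s,t\}}\mathrm{MMD}(\hat P_r,\tilde P_r),$$

$$\Delta=\inf_{\tilde{\mathbf X}\in\mathcal K:\ \tilde{\mathcal G}_0\ne\mathcal G_0}\ \max_{r\in\{s,t\}}\mathrm{MMD}(P_r,\tilde P_r).$$

**Corollary 1.** *Under Assumption 3, $\Delta>0$. For $\alpha\in(0,1)$, we have $\mathbb P\{\hat{\mathcal G}=\mathcal G_0\}\ge1-\alpha$ whenever*

$$n>4\Delta^{-2}\Big(1+\sqrt{2\log(2/\alpha)}\Big)^2 .$$

The proof, in Appendix A.6, uses compactness. It gives no explicit lower bound on $\Delta$, and we do not claim that $\hat{\mathcal G}$ can be computed efficiently.

## 5 EXAMPLES

In this section $\mathcal T=[0,1]$ and $p=3$. Unless stated otherwise, $\phi_1=1$, $\phi_2=\sqrt2\cos2\pi t$ and $\phi_3=\sqrt2\sin2\pi t$.

**Without partial separability.** Let $E_j(t)=\epsilon_{j1}\cos2\pi t+\epsilon_{j2}\sin2\pi t$, with independent standard normal coefficients. For $k\in\{1,2\}$, set $X_1=E_1$, $X_2=E_2$ and
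$$X_3(t)=\tanh X_k(t-1/4)+E_3(t),$$
with time taken modulo 1. The variable $X_k(t-1/4)$ is standard normal and independent of $(X_1(t),X_2(t))$. Hence the DAGs $1\to3$ and $2\to3$ have the same cross-sections at all times, although the mechanism is bounded and nonlinear.

**Without sublinear growth.** Take standard normal noises and $\theta_{3\ell}=a_\ell(\theta_{1\ell}+\theta_{2\ell})+\epsilon_{3\ell}$, with $(a_1,a_2,a_3)=(2,-1,-1)$. Whole curves reveal the collider. But $\sum_\ell a_\ell\phi_\ell^2=0$, so all cross-sections equal those of the edgeless system with $\sigma_{3\ell}^2=1+2a_\ell^2$. Thus $o(|x|)$ cannot be replaced by $O(|x|)$ in Assumption 2.

**Without analyticity.** Take a Walsh basis, for which $|\phi_\ell|=1$, and odd mechanisms. Each $\boldsymbol\theta_\ell$ has the same law as $-\boldsymbol\theta_\ell$. Reassigning the blocks to other basis functions changes no cross-section, so Theorem 2 fails.

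**The cost of giving up curves.** Let block 1 have unit noise variances and a single edge $k\to3$ with mechanism $\sin(\omega x)$, where $k\in\{1,2\}$ and $\omega\ge2$. Let blocks 2 and 3 be edgeless, with noise variances $1/2$. Given $(X_1(t),X_2(t))$, the score $\theta_{k1}$ is Gaussian with variance $1/2$. The conditional law of $\omega\theta_{k1}$ modulo $2\pi$ therefore has Fourier coefficients of modulus $e^{-r^2\omega^2/4}$. Its total variation distance from the uniform law is at most
$$\sum_{r\ge1}e^{-r^2\omega^2/4}\le2e^{-\omega^2/4}.$$
Consequently, the cross-sections for $k=1$ and $k=2$ are within $4e^{-\omega^2/4}$ of each other at every time. A test that is correct with probability $2/3$ in both cases needs at least $e^{\omega^2/4}/12$ subjects.

With whole curves, the statistic $\theta_{31}(\sin\omega\theta_{11}-\sin\omega\theta_{21})$ has mean $\pm(1-e^{-2\omega^2})/2$ and bounded variance. A number of subjects independent of $\omega$ then suffices for the same test.

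## 6 CONCLUSION

Under Causal Partial Separability, a nonlinear functional DAG can be identified without observing any subject twice. One regular cross-section determines the causal orderings, two determine the edges, and measurements at random times determine the causal operators. We have not decided whether one cross-section always determines the edges under Assumption 2, or whether Theorem 1 extends to all nonlinear mechanisms of linear growth. Finding conditions under which efficient estimation is possible is a further question.

## A PROOFS

### A.1 PRELIMINARIES

We use four standard facts (Chirka, 1989; Levin, 1996; Ransford, 1995).

1. **Divisors.** The zero set of a nonzero entire function on $\mathbb C^p$ decomposes uniquely into at most countably many irreducible components, each with a multiplicity. These data form its divisor. Divisors add under multiplication. Two functions with the same divisor have ratio $e^q$ with $q$ entire.
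2. **Hadamard factorization.** If two entire functions of one variable have order at most 2 and the same zeros with multiplicity, their ratio is the exponential of a polynomial of degree at most 2.
3. **Three circles.** For an entire function $g$ of one variable, $\log\max_{|z-z_0|\le r}|g(z)|$ is convex in $\log r$.
4. **Two constants.** Let $G$ be holomorphic in the strip $0<\Re\zeta<1$, and continuous with $|G|\le1$ on its closure. If $|G|\le e^{-b}$, $b>0$, on a nondegenerate segment of the imaginary axis, then $|G(1/2)|\le e^{-\gamma b}$. Here $\gamma>0$ depends only on the segment.

By Hölder's inequality and Equation 2,
$$|M_{\boldsymbol\theta_\ell}(u)|\le e^{b_\ell|\Re u|^2},\qquad b_\ell=\tfrac12p\varsigma^2\,\mathbb E|\boldsymbol\theta_\ell|^2.$$
The function $M_{\boldsymbol\theta_\ell}-1$ vanishes to second order at the origin. The Schwarz lemma on complex lines gives $|M_{\boldsymbol\theta_\ell}(u)-1|\le4b_\ell|u|^2$ whenever $b_\ell|u|^2\le1$.

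Since $\sum_\ell b_\ell\phi_\ell(t)^2<\infty$, the product in Equation 5 converges absolutely and locally uniformly, and its divisor is the sum of the divisors of its factors. The left side of Equation 5 is entire by Fatou's lemma. The two sides agree on $\mathrm i\mathbb R^p$, so they agree everywhere. The same argument applies to subproducts and to block sums.

**Lemma 1.** *Let $V,\tilde V$ be centered, with $|M_V(u)|,|M_{\tilde V}(u)|\le e^{C|u|^2}$. If $M_V$ and $M_{\tilde V}$ have the same divisor, then $V\simeq\tilde V$.*

*Proof.* Write $M_V=e^qM_{\tilde V}$, with $q$ entire and $q(0)=0$. By Hadamard factorization, $q$ is a polynomial of degree at most 2 on every complex line through the origin. Hence all its homogeneous terms of higher degree vanish. Its linear term vanishes by centering, and $q$ is real on $\mathbb R^p$. □

Taking $\tilde V=0$ shows that a block is active if and only if its moment generating function has a zero.

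### A.2 PROOF OF THEOREM 3

*Proof.* (a) For a component $A$ of the zero set of a moment generating function, let $d(A)>0$ be its distance from the origin. Then $d(A/c)=d(A)/|c|$ for real $c\neq0$.

Let $\Gamma$ be the multiplicative subgroup of $(0,\infty)$ generated by the numbers $|\phi_\ell(t)|$ and $d(A)$. Here $\ell$ ranges over the active blocks of $\mathbf X$, and $A$ over the components of the zero set of $M_{\boldsymbol\theta_\ell}$. This group is countable.

Let $\mathcal N_t$ consist of the nonregular times of $\mathbf X$ and the times $s$ at which $|\phi_\ell(s)/\phi_{\ell'}(s)|\in\Gamma$ for some distinct active $\ell,\ell'$. For each $c\in\Gamma$, the functions $\phi_\ell\pm c\phi_{\ell'}$ are analytic and not identically zero. Thus $\mathcal N_t$ is countable.

Fix $s\notin\mathcal N_t$. Equation 5 has two consequences. At time $t$, every component $C$ of the zero set satisfies $d(C)\in\Gamma$. At time $s$, every component $C$ contributed by block $\ell$ satisfies
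$$d(C)\in\Gamma_\ell:=|\phi_\ell(s)|^{-1}\Gamma.$$
The cosets $\Gamma_\ell$ are pairwise disjoint by the choice of $s$.

The two processes have the same divisors at both times. Let $m$ be active for $\tilde{\mathbf X}$, and let $\tilde A$ be any component of the zero set of $M_{\tilde{\boldsymbol\theta}_m}$. The set $\tilde A/\tilde\phi_m(t)$ is a component at time $t$, so $d(\tilde A)\in|\tilde\phi_m(t)|\,\Gamma$. Therefore
$$d\big(\tilde A/\tilde\phi_m(s)\big)\in\big|\tilde\phi_m(t)/\tilde\phi_m(s)\big|\,\Gamma .$$
The coset on the right does not depend on $\tilde A$. Since $\tilde A/\tilde\phi_m(s)$ is a component at time $s$, this coset equals $\Gamma_\ell$ for exactly one $\ell$. Set $\pi(m)=\ell$.

Now restrict the common divisor at time $s$ to the components $C$ with $d(C)\in\Gamma_\ell$. Computed from $\mathbf X$, this is the divisor of the left side of Equation 6. Computed from $\tilde{\mathbf X}$, it is the divisor of the right side. It is nonempty, so $\pi$ is onto. Lemma 1 gives Equation 6.

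(b) Among the given times, choose $t$ regular for both processes. Then choose among them $s\notin\mathcal N_t$, regular for $\tilde{\mathbf X}$, such that
$$|\tilde\phi_m(s)|\,d(A)\ne|\phi_\ell(s)|\,d(\tilde A)$$
for all active $\ell,m$ with $\tilde\phi_m$ not proportional to $\phi_\ell$, and all components $A,\tilde A$ belonging to these blocks. By analyticity, this excludes only countably many times.

Apply (a). At time $s$, blocks $m$ and $\ell=\pi(m)$ share a component $\tilde A/\tilde\phi_m(s)=A/\phi_\ell(s)$. Hence $\tilde\phi_m$ is proportional to $\phi_\ell$, and normalization gives $\tilde\phi_m=\pm\phi_\ell$. The $\tilde\phi_m$ are orthogonal, so $\pi$ is injective. After relabeling and changing signs, Equation 6 reads $\phi_\ell(s)\boldsymbol\theta_\ell\simeq\phi_\ell(s)\tilde{\boldsymbol\theta}_\ell$. □

### A.3 PROOF OF THEOREM 4

Consider first one block. Write $\vartheta=\epsilon+Z(\epsilon)$, where $Z_j$ is the sum of the mechanisms entering $j$, and let $D=\operatorname{diag}(\sigma_k^2)$. Induction along the ordering shows that, for every $\eta>0$,
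$$|Z(\epsilon)|\le\eta|\epsilon|+C_\eta .$$
For real $u$, completing the square gives
$$M_\vartheta(u)=e^{u^\top Du/2}\,\mathbb E\exp\{u^\top Z(\epsilon+Du)\}.$$
The last exponent is at most $|u|(\eta|\epsilon|+\eta|Du|+C_\eta)$ in absolute value. Use $\log\mathbb Ee^{a|\epsilon|}\le C(1+a^2)$ for the upper bound and Jensen's inequality for the lower bound, and let $\eta\downarrow0$. As $|u|\to\infty$ and $a\to\infty$, this yields

$$\log M_\vartheta(u)=\tfrac12u^\top Du+o(|u|^2),\qquad \log\mathbb E\,e^{a|Z(\epsilon)|}=o(a^2). \tag{9}$$

The noises of the sinks are independent of the reduced block. Hence, in a block sum,

$$M_{\vartheta_\ell}(u)=M_{Y_\ell}(u)\exp\Big(\tfrac12\sum_{k\text{ sink of }\mathcal G_\ell}\sigma_{k\ell}^2u_k^2\Big),\qquad|M_{Y_\ell}(u)|\le e^{\kappa_\ell|\Re u|^2}. \tag{10}$$

The main step is to show that no Gaussian decay remains after reduction.

**Lemma 2.** *For every reduced sum $Y$, every $k\in\mathcal V$ and every $\delta\in(0,1)$,*

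$$\liminf_{R\to\infty}\ \sup_{|u-\mathrm ie_k|\le\delta}R^{-2}\log|M_Y(Ru)|\ge0 .$$

Step 3 below adapts the argument that a normal to the support of a distribution belongs to its analytic wave front set (Sjöstrand, 1982; Hörmander, 1990, Section 8.5). We give the version needed here in full.

*Proof.* In Steps 1–3, $Y$ is a single reduced block. Suppose that the claim fails. Then there are $c>0$ and a sequence $R\to\infty$ along which
$$|M_Y(Ru)|\le e^{-cR^2}\qquad\text{for }|u-\mathrm ie_k|\le\delta.$$
All estimates in these steps are for large $R$ in this sequence.

If $k$ is a sink, then $g(z)=M_Y(ze_k)=\mathbb Ee^{zZ_k}$ is bounded by $e^{o(|z|^2)}$, by Equation 9. Apply the three circles theorem with center $\mathrm iR$ and radii $\delta R$, $R$ and $2R$. It gives $|g(0)|<1$, which contradicts $g(0)=1$. So $k$ has a child $j$. Let $P$ be the parent set of $j$.

*Step 1: the decay extends in the direction of the child.* For $\xi\in\mathbb R^P$ and $w\in\mathbb C$, put
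$$F(\xi,w)=\mathbb E\exp(\mathrm i\xi^\top\vartheta_P+wZ_j).$$
We have $Y_P=\vartheta_P$. Also, $Y_j$ equals either $Z_j$ or $Z_j+\epsilon_j$, where $\epsilon_j$ is independent of $\vartheta_P$. Thus $F$ is a restriction of $M_Y$, possibly multiplied by $e^{-\sigma_j^2w^2/2}$. After decreasing $\delta$ and $c$, we have $|F(\xi,w)|\le e^{-cR^2}$ for $|\xi-Re_k|\le\delta R$ and $|w|\le\delta R$.

By Equation 9, $|F(\xi,w)|\le e^{o(|w|^2)}$ uniformly in $\xi$. Fix any $K>\delta$, and apply the three circles theorem in $w$ with radii $\delta R$, $KR$ and $2KR$. This gives $c_K>0$ such that

$$|F(\xi,w)|\le e^{-c_KR^2}\qquad\text{for }|\xi-Re_k|\le\delta R,\ \ |w|\le KR. \tag{11}$$

*Step 2: a paraboloid touches the mechanism.* We find $x^0,a\in\mathbb R^P$, with $a_k\neq0$ and $|a/a_k-e_k|<\delta/2$, such that

$$f_{jr}(x)\le f_{jr}(x_r^0)+a_r(x-x_r^0)+(x-x_r^0)^2\qquad(x\in\mathbb R,\ r\in P). \tag{12}$$

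For every $y$, the function $x\mapsto f_{jk}(x)-(x-y)^2$ attains its maximum. If $y$ were always a maximizer, we would have $|f_{jk}(x)-f_{jk}(y)|\le(x-y)^2$ for all $x,y$, and $f_{jk}$ would be constant. So for some $y$ there is a maximizer $x_k^0\ne y$. Equation 12 then holds for $r=k$, with $a_k=2(x_k^0-y)\ne0$.

For $r\neq k$, let $\psi(x)=\sqrt{1+x^2}$ and $\eta\in(0,1)$. By sublinearity, $f_{jr}-\eta\psi$ attains its maximum at some $x_r^0$. Since $\psi''\le1$, Equation 12 holds with $a_r=\eta\psi'(x_r^0)$. As $|a_r|\le\eta$, it suffices to take $\eta$ small.

*Step 3: the contradiction.* Define
$$U=Z_j-\sum_{r\in P}f_{jr}(x_r^0)-a^\top(\vartheta_P-x^0),\qquad V=|\vartheta_P-x^0|^2,\qquad G_R(\zeta)=\mathbb E\,e^{R(\zeta U-V)}.$$
Equation 12 gives $U\le V$. Hence the integrand has modulus at most 1 for $0\le\Re\zeta\le1$. So $G_R$ is holomorphic in this strip, and continuous and bounded by 1 on its closure.

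The variables $U$ and $V$ are continuous functions of $\vartheta_P$ that vanish at $x^0$, and $\vartheta_P$ has full support. Thus $\mathbb P\{U/2-V>-b\}>0$ for every $b>0$, which implies

$$\liminf_{R}R^{-1}\log G_R(1/2)\ge0. \tag{13}$$

On the other hand, $e^{-R|y|^2}=\mathbb Ee^{\mathrm iW^\top y}$ for $W\sim\mathcal N(0,2RI)$. Therefore, for real $\tau$,
$$|G_R(\mathrm i\tau)|\le\mathbb E\,|F(W-R\tau a,\ \mathrm iR\tau)|.$$
Choose a nondegenerate compact interval $J$ around $-1/a_k$ on which $|\tau a+e_k|\le\delta/2$. Choose $K>\max\{\delta,\max_{\tau\in J}|\tau|\}$. By Equation 11, for $\tau\in J$,
$$|G_R(\mathrm i\tau)|\le e^{-c_KR^2}+\mathbb P\{|W|>\delta R/2\}\le e^{-c_KR^2}+2p\,e^{-\delta^2R/(16p)} .$$
The two constants theorem gives $G_R(1/2)\le e^{-c'R}$ for some $c'>0$. This contradicts Equation 13 and proves the lemma for one block.

*Step 4: sums of blocks.* The suprema of different factors may be attained at different points, so we pass to integrals. Let $B$ be the ball with center $\mathrm ie_k$ and radius $\delta$ in $\mathbb C^p=\mathbb R^{2p}$. The function
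$$h_{\ell,R}(u)=R^{-2}\log|M_{Y_\ell}(Ru)|$$
is subharmonic, vanishes at the origin, and is at most $\kappa_\ell|u|^2$.

Let $0<\delta'<\delta$. By the case of one block, there are points $u_R$ with $|u_R-\mathrm ie_k|\le\delta'$ and $\liminf_R h_{\ell,R}(u_R)\ge0$. The ball $B'$ with center $u_R$ and radius $\delta+\delta'$ contains $B$ and lies in $\{|u|\le4\}$. The mean value inequality gives
$$\operatorname{vol}(B')\,h_{\ell,R}(u_R)\le\int_Bh_{\ell,R}+16\kappa_\ell\operatorname{vol}(B'\setminus B).$$
Letting $R\to\infty$ and then $\delta'\downarrow0$ shows that $\liminf_R\int_Bh_{\ell,R}\ge0$.

The tail $\sum_{\ell>L}h_{\ell,R}$ is $R^{-2}$ times the log modulus of an entire function that equals 1 at the origin. The mean value inequality on $B_2=\{|u|\le2\}\supset B$ gives
$$\int_B\sum_{\ell>L}h_{\ell,R}\ge-4\operatorname{vol}(B_2)\sum_{\ell>L}\kappa_\ell .$$
Add the first $L$ terms, let $R\to\infty$, and then let $L\to\infty$. We obtain
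$$\liminf_R\int_BR^{-2}\log|M_Y(Ru)|\,\mathrm du\ge0.$$
The supremum over $B$ is at least the average, which proves the lemma. □

*Proof of Theorem 4.* Let $v_k=\sum_\ell\sigma_{k\ell}^2$, and let $\nu_k$ be the same sum restricted to the blocks in which $k$ is a sink. Both are finite, because $\sigma_{k\ell}^2\le\operatorname{Var}(\vartheta_{k\ell})\le2\kappa_\ell$.

For real $u$, we have $0\le R^{-2}\log M_{\vartheta_\ell}(Ru)\le\kappa_\ell|u|^2$. Equation 9 and dominated convergence give

$$\lim_{R\to\infty}R^{-2}\log M_S(Ru)=\tfrac12\sum_kv_ku_k^2. \tag{14}$$

By Equation 10, $M_S(u)=M_Y(u)\exp(\frac12\sum_r\nu_ru_r^2)$. On the ball $|u-\mathrm ie_k|\le\delta$, we have $\Re\sum_r\nu_ru_r^2=-\nu_k+O(\delta)$ and $R^{-2}\log|M_Y(Ru)|\le\delta^2\sum_\ell\kappa_\ell$. Together with Lemma 2, this shows that the second term in Equation 7 equals $-\nu_k/2$. Hence $\mathcal D_k(S)=(v_k-\nu_k)/2$, which is Equation 8.

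Now let $M_S=e^qM_{\tilde S}$. Equation 14 gives $q(u)=\frac12\sum_k(v_k-\tilde v_k)u_k^2$. Comparing the second terms in Equation 7 gives $-\nu_k/2=-q(e_k)-\tilde\nu_k/2$. Thus
$$v_k-\tilde v_k=\nu_k-\tilde\nu_k.$$
It follows that $\mathcal D_k(S)=\mathcal D_k(\tilde S)$ and $M_Y=M_{\tilde Y}$.

By Equation 8, $k$ is a sink of the graph exactly when $\mathcal D_k=0$. So the two graphs have the same sinks. Deleting a common sink gives block sums on $p-1$ nodes, with the induced graphs, and these are still related by $\simeq$. An ordering is topological exactly when its last node is a sink and the remainder is topological after that node is deleted. Induction on $p$ completes the proof. □

### A.4 PROOF OF THEOREM 5

*Proof.* Let $j$ be a sink of the graph of $S$, and let $P$ be its parent set. By Theorem 4, $j$ is a sink of every $\tilde{\mathcal G}_m$, and each $k\in P$ has a child in some $\tilde{\mathcal G}_m$. We prove the conclusion for the edges into $j$. The theorem then follows by deleting $j$ and using induction on $p$.

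Set the mechanisms of absent edges equal to zero. The reduced block satisfies $Y_j=\sum_{k\in P}f_{jk}(Y_k)$. By Theorem 4 it has the same law as $\sum_m\tilde Y_m$. Therefore, almost surely,

$$\sum_m\sum_k\tilde f_{jkm}(\tilde Y_{km})=\sum_{k\in P}f_{jk}\Big(\sum_m\tilde Y_{km}\Big). \tag{15}$$

The series over $m$ converge almost surely, since their terms are independent and centered, with summable variances.

Call a node *shared* if it belongs to $P$ and is incident to an edge in at least two of the graphs $\tilde{\mathcal G}_m$. Suppose that $k$ has a child in $\tilde{\mathcal G}_m$ and that none of its children there is shared. Put $W=\sum_{m'\ne m}\tilde Y_{km'}$. We claim that

$$f_{jk}(x+w)-f_{jk}(w)=\tilde f_{jkm}(x)-\tilde f_{jkm}(0)\qquad(x\in\mathbb R,\ w\in\operatorname{supp}W). \tag{16}$$

The non-sink coordinates of $\tilde Y_m$ have a positive joint density, are independent of the other blocks, and determine the sink coordinates. Vary $x=\tilde Y_{km}$ while fixing the other blocks and the other non-sink coordinates of block $m$. The only further coordinates that change belong to children of $k$ that are sinks of $\tilde{\mathcal G}_m$. No such child lies in $P$, since it would then have a child in another block and be shared.

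Thus the only terms of Equation 15 that vary are $\tilde f_{jkm}(x)$ and $f_{jk}(x+W)$. By Fubini's theorem, for almost every value of the fixed variables, Equation 15 holds for Lebesgue almost every $x$. By continuity, it holds for every $x$. Subtracting its value at $x=0$ gives Equation 16 for almost every $w$ under the law of $W$. Continuity extends it to the support.

Suppose that a shared node exists. Let $k$ be the last one in the common ordering of $\tilde S$, and choose $m$ such that $k$ has a child in $\tilde{\mathcal G}_m$. Then Equation 16 applies. Since $k$ is shared, it is incident to an edge in some block $m'\neq m$. The variable $\tilde Y_{km'}$ is a nonconstant continuous function of a vector with full support. So its support contains a nondegenerate interval, and by independence so does the support of $W$.

Comparing Equation 16 at two points of this interval shows that $f_{jk}(x+h)-f_{jk}(x)$ does not depend on $x$, for every sufficiently small $h$. Iterating the shift and using sublinearity shows that this difference is zero. Hence $f_{jk}$ is constant, which contradicts $k\in P$.

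So no node is shared, and Equation 16 holds whenever $k$ has a child in $\tilde{\mathcal G}_m$. There are two cases.

- If $k\notin P$, the left side of Equation 16 is zero. Hence $(k,j)$ is an edge of no $\tilde{\mathcal G}_m$.
- If $k\in P$, then $k$ has a child in one block $m$ and is isolated in all others. Thus $W=0$, and Equation 16 shows that $\tilde f_{jkm}-f_{jk}$ is constant. In particular, $(k,j)$ belongs to $\tilde{\mathcal E}_m$ and to no other edge set. □

### A.5 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Take $\mathcal N_t$ and $\pi$ from Theorem 3(a), and apply Theorem 5 to Equation 6. It shows that $\mathcal E_\ell$ is the disjoint union of the sets $\tilde{\mathcal E}_m$ with $\pi(m)=\ell$. It also shows that, for $(k,j)\in\tilde{\mathcal E}_m$, the function
$$\tilde\phi_m(s)\,\tilde f_{jkm}\big(x/\tilde\phi_m(s)\big)-\phi_\ell(s)\,f_{jk\ell}\big(x/\phi_\ell(s)\big)$$
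is constant. This is Equation 4. Inactive blocks have no edges, so taking the union over $\ell$ gives $\tilde{\mathcal G}_0=\mathcal G_0$. □

This proof uses the competitor's basis only through the numbers $\tilde\phi_m(s)$ and $\tilde\phi_m(t)$. They may be any weights that are nonzero on the active blocks and make the variances summable at both times.

*Proof of Theorem 2.* Let $Y_\ell$ be the reduction of $\boldsymbol\theta_\ell$. It is zero for inactive blocks. Thus

$$M_{\mathbf X(t)}(u)=\exp\Big(\tfrac12\sum_k\nu_k(t)u_k^2\Big)\prod_{\ell\text{ active}}M_{Y_\ell}\big(\phi_\ell(t)u\big). \tag{17}$$

Suppose that the cross-sections agree on $\mathcal U$. Theorem 3(b) gives (i) and $\boldsymbol\theta_\ell\simeq\tilde{\boldsymbol\theta}_\ell$ for active $\ell$. Theorem 5 then gives equality of the DAGs, and of the mechanisms up to constants. Theorem 4, applied to these single blocks, gives equality of the non-sink noise variances and of the laws of $Y_\ell$ and $\tilde Y_\ell$. This proves (ii), and Equation 17 gives (iii).

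Conversely, the data in (ii) determine the law of $Y_\ell$. Indeed, proceeding along the ordering, the total additive constant in each equation is fixed by $\mathbb E\theta_{j\ell}=0$. Conditions (i) and (iii) and Equation 17 then give equality of the cross-sections on $\mathcal U$. □

### A.6 PROOF OF COROLLARY 1

*Proof.* Suppose that $\Delta=0$. There are finitely many DAGs, so some sequence in $\mathcal K$ has a fixed functional DAG $\mathcal G\ne\mathcal G_0$ and cross-sections that converge to $P_s,P_t$ in MMD. By Assumption 3(i)–(ii), the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence along which every basis value at $s,t$ and every noise variance converges, and every mechanism converges locally uniformly.

Drive all these systems by the same standardized Gaussian noises. Each block converges almost surely. It also converges in $L^2$, since its norm is bounded by a fixed affine function of the norm of its standardized noise vector. Hence the limiting blocks are centered, and they satisfy Equation 2 by Fatou's lemma. The bounds $\lambda_\ell$ control the tails uniformly, so the sums at $s$ and $t$ converge in $L^2$ as well.

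The limiting weights are nonzero, and the limiting mechanisms are continuous and sublinear. Remove each constant mechanism by absorbing it into another mechanism of the same equation. If no other mechanism remains, centering makes the total constant zero. The union of the limiting DAGs is contained in $\mathcal G$, and it equals $\mathcal G$ by Assumption 3(iii). The limit therefore has cross-sections $P_s,P_t$ and graph $\mathcal G\neq\mathcal G_0$. This contradicts Theorem 1, in the form noted after its proof. So $\Delta>0$.

The kernel feature map has norm 1. Hence $\mathrm{MMD}(\hat P_r,P_r)$ has expectation at most $n^{-1/2}$, and it changes by at most $2/n$ when one observation is replaced. By McDiarmid's inequality and a union bound, with probability at least $1-\alpha$,
$$\max_{r\in\{s,t\}}\mathrm{MMD}(\hat P_r,P_r)\le\frac{1+\sqrt{2\log(2/\alpha)}}{\sqrt n}<\frac\Delta2 .$$
On this event, the criterion defining $\hat{\mathcal G}$ is less than $\Delta/2$ at $\mathcal G_0$ and greater than $\Delta/2$ at every other DAG. □
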